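\documentclass[a4paper]{scrartcl}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\BSP}{\textsc{Bilevel Selection Problem}}
\newcommand{\RBSP}{\textsc{Robust Bilevel Selection Problem}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\El}{\mathcal{E}_l}
\newcommand{\Ef}{\mathcal{E}_f}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Short Proofs for the Robust Bilevel Selection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \RBSP{}, a leader selects some items, and a follower, whose preferences are uncertain, completes the selection to a prescribed size. The leader minimizes her total cost in the worst case. Henke, building on joint work with Hartmann, showed that this problem is strongly NP-hard, and that a greedy algorithm is a $2$-approximation for every type of uncertainty set. We give simpler proofs of both statements in their full generality. The analysis of the algorithm comes down to one count, and the reduction needs only two auxiliary items and one kind of scenario.

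We also shorten the proof that the algorithm is exact without uncertainty, and we show that no constant factor below $2$ can be achieved in polynomial time unless P${}={}$NP.
\end{abstract}

\section{Introduction}

A \emph{bilevel optimization problem} is solved by two players in turn. The \emph{leader} (she) commits to a decision, and the \emph{follower} (he) replies optimally for his own objective. If the leader only knows that this objective belongs to a given \emph{uncertainty set}, she may take the view of \emph{robust optimization} and assume that an \emph{adversary} picks the member that is worst for her. See \cite{BLS23} for a survey of bilevel optimization under uncertainty, and \cite{BHH21,BH22} for complexity results on this model.

Henke~\cite{Hen24} examined the model on a very simple underlying problem, in which the two players together select $b$ items. Without uncertainty, this \BSP{} can be solved in polynomial time. The central result on the robust problem, for item sets that may overlap, has two parts.
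\begin{itemize}
\item The \RBSP{} is strongly NP-hard when the scenarios are listed explicitly \cite[Theorem~15]{Hen24}.
\item For nonnegative leader's costs and any type of uncertainty set, it can be $2$-approximated by solving the adversary's problem a linear number of times \cite[Theorem~16]{Hen24}.
\end{itemize}
The approximation result goes back to Hartmann's thesis~\cite{Har21}, and \cite{Hen24} gives a simplified proof. The problem is also treated in the dissertation~\cite{Hen25}. We know of no simpler proofs than those in the preprint version of~\cite{Hen24}, to which all our comparisons and theorem numbers refer.

We reprove both parts without using any result of~\cite{Hen24}. For the approximation, we keep the algorithm of Hartmann and Henke, as well as their plan of bounding each player's share of the cost by the optimum. What is new is the candidate solution that we analyze. Its size is the largest number of leader's items that occur in any outcome of an optimal solution, no matter which player selects them. With this choice, both bounds are immediate. For the hardness, we keep Henke's idea of placing the elements of a constraint at the end of the follower's order. Starting from a problem without an objective function then removes the need for a counting scenario and for padding items.

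The rest of the article proceeds as follows. Section~\ref{sec_def} defines the problem, and Section~\ref{sec_leader} contains the two main proofs. Section~\ref{sec_more}, on which they do not depend, treats the problem without uncertainty and shows that the factor~$2$ is best possible, which settles a question from \cite[Section~7]{Hen24}. We close with Section~\ref{sec_conclusion}.

\section{Definition of the Robust Bilevel Selection Problem} \label{sec_def}

An instance consists of finite sets $\El$ and $\Ef$ of leader's and follower's items, which may overlap arbitrarily, a capacity $b \in \{0,\dots,n\}$ where $n = |\El \cup \Ef|$, leader's costs $c \colon \El \cup \Ef \to \mathbb{Q}$, and a nonempty uncertainty set $\U \subseteq \mathbb{R}^{\Ef}$ of follower's costs, called \emph{scenarios}. The uncertainty is \emph{discrete} if $\U$ is given as a finite list. We write $c(S) = \sum_{e \in S} c(e)$.

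The leader chooses $X \subseteq \El$, the adversary chooses $d \in \U$, and the follower adds $b - |X|$ items of $\Ef \setminus X$ with minimum total $d$-cost. We call $X$ \emph{feasible} if he can do so, that is, if $|X| \le b \le |X \cup \Ef|$.

As in \cite[Remark~1]{Hen24}, each scenario $d$ determines a \emph{greedy order} of $\Ef$. The items are sorted by increasing $d$, ties are broken by increasing $c$ in the optimistic setting and by decreasing $c$ in the pessimistic setting, and remaining ties are broken in a fixed way. The follower's response $Y_d(X)$ consists of the first $b - |X|$ items of $\Ef \setminus X$ in this order. Our proofs cover both settings. The \RBSP{} asks for a feasible $X$ minimizing
\[
  f(X) := \max_{d \in \U}\, c\bigl(X \cup Y_d(X)\bigr),
\]
and $\OPT$ denotes the minimum. There are only finitely many greedy orders, so all maxima over $\U$ in this article are attained. The \emph{adversary's problem} is to find a maximizing $d$ for a given feasible~$X$.

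The follower does not go beyond a prefix that contains enough available items. Thus, for every $X \subseteq \El$ with $|X| \le b$ and every prefix $P$ of the greedy order of $d$,
\begin{equation} \label{eq_prefix}
  |P \setminus X| \ge b - |X|
  \quad\Longrightarrow\quad
  X \text{ is feasible and } Y_d(X) \subseteq P.
\end{equation}

\section{The Robust Leader's Problem} \label{sec_leader}

\subsection{NP-Hardness}

We reduce from \textsc{Positive One-in-Three 3SAT}: given a finite set $V$ and a nonempty family $\T$ of three-element subsets of $V$, decide whether some $X \subseteq V$ satisfies $|X \cap T| = 1$ for all $T \in \T$. This problem is NP-complete; see \cite{Sch78} and \cite[Problem~LO4]{GJ79}.

\begin{theorem} \label{thm_hard}
  Under discrete uncertainty, the \RBSP{} is strongly NP-hard, even if all leader's costs lie in $\{0,1,2\}$ and only two items are unavailable to the leader.
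\end{theorem}

\begin{proof}
  Let $\El = V$, $\Ef = V \cup \{g,h\}$ with two new items $g$ and $h$, and $b = |V| - 1$. Define the leader's costs, and one scenario $d_T$ for each $T \in \T$, by
  \[
    \begin{array}{c|cccc}
          & v \in V \setminus T & g & h & v \in T \\ \hline
      c   & 1 & 0 & 2 & 1 \\
      d_T & 0 & 1 & 2 & 3
    \end{array}
  \]
  The feasible sets are the proper subsets $X$ of $V$. In scenario $d_T$, the follower needs $|V| - 1 - |X|$ items, and $|V| - 3 - |X \setminus T|$ available items precede $g$. The difference is $2 - |X \cap T|$. So he selects both $g$ and $h$ if $|X \cap T| = 0$, selects $g$ but not $h$ if $|X \cap T| = 1$, and selects neither otherwise. The leader therefore pays $b - 1$ if $|X \cap T| = 1$, and $b$ in all other cases.

  A set that meets every triple exactly once is a proper subset of $V$. Hence $\OPT = b-1$ if such a set exists, and $\OPT = b$ if not.
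\end{proof}

\subsection{The Approximation Algorithm}

Algorithm~\ref{alg} is the algorithm of Hartmann and Henke. We follow the convention of~\cite{Hen24} that the time bound $A(I)$ below is at least linear in $n$.

\begin{algorithm}[ht]
  \caption{Greedy algorithm for the leader \cite{Har21,Hen24}} \label{alg}
  sort $\El$ by nondecreasing cost $c$\;
  for $k = 0,\dots,|\El|$, let $X_k$ be the set of the first $k$ items\;
  \Return{a set minimizing $f$ among the feasible sets $X_k$}\;
\end{algorithm}

\begin{theorem} \label{thm_approx}
  Let $I$ be an instance of the \RBSP{} with $c \ge 0$ and an arbitrary uncertainty set, for which the adversary's problem can be solved in time $A(I)$ for every feasible leader's solution. Then Algorithm~\ref{alg} finds a feasible $X$ with $f(X) \le 2\,\OPT$ in time $O(n\,A(I))$.
\end{theorem}

\begin{proof}
  Let $X^*$ be optimal, and let $S_d := X^* \cup Y_d(X^*)$ be its outcome in scenario $d$. Then $|S_d| = b$ and $c(S_d) \le \OPT$. Put
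  \[
    k := \max_{d \in \U}\, |S_d \cap \El| \;\le\; b.
  \]
  Some $S_d$ contains $k$ items of $\El$, and $X_k$ consists of the $k$ cheapest ones. Hence $c(X_k) \le \OPT$.

  Now take any $d \in \U$, and let $P$ be the shortest prefix of its greedy order that contains $Y_d(X^*)$. The follower skips only items of $X^*$, so $S_d = X^* \cup P$. At least $b - k$ items of $S_d$ lie outside $\El$, and all of these belong to $P \setminus X_k$. By~\eqref{eq_prefix}, $X_k$ is feasible and $Y_d(X_k) \subseteq P \subseteq S_d$. Hence $c(Y_d(X_k)) \le \OPT$ as well, and $f(X_k) \le 2\,\OPT$ follows.

  Sorting takes time $O(n \log n)$. Each of the at most $n+1$ candidates is evaluated by solving the adversary's problem and computing the follower's response by linear-time selection~\cite{BFPRT73}.
\end{proof}

\begin{remark}
  The proof in~\cite{Hen24} first passes to an instance with $\El \subseteq \Ef$. It then works with the least $k \ge |X^*|$ such that $|X_k \cap Y_d(X^*)| \le k - |X^*|$ for all $d$. It shows that this index exists, derives a witness scenario from its minimality, splits the leader's and the follower's solution into two parts each, and bounds the four parts separately, one of them by an exchange argument. The inclusion $Y_d(X_k) \subseteq S_d$ is implicit there for that index. The explicit choice of $k$ above makes all of these steps unnecessary.
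\end{remark}

\section{Two Complementary Results} \label{sec_more}

\subsection{The Problem Without Uncertainty}

The next result is \cite[Theorem~4 and Corollary~5]{Hen24}, where it is proved with a potential function and four exchange cases. We argue directly, using the view of an outcome as a follower's prefix together with additional leader's items. This view is taken from \cite[Section~5.2.3]{Hen24}, which also points out its connection to the greedy algorithm.

\begin{theorem} \label{thm_nominal}
  If $\U = \{d\}$, then Algorithm~\ref{alg} returns an optimal solution for costs of arbitrary sign, and it can be implemented in time $O(n \log n)$.
\end{theorem}

\begin{proof}
  As before, write the outcome of an optimal solution as $S = X^* \cup P$, where $P$ is a prefix of the greedy order. As $k$ increases, $|X_k \cup P|$ grows in steps of at most one from $|P| \le b$ to $|\El \cup P| \ge b$. Choose $k$ with $|X_k \cup P| = b$. By~\eqref{eq_prefix}, $X_k$ is feasible with outcome $X_k \cup P$. Both $X_k \setminus P$ and $S \setminus P$ consist of $b - |P|$ items of $\El \setminus P$, and the former is a cheapest such set. Thus $f(X_k) \le c(S) = \OPT$.

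  The feasible indices $k$ form an interval. From one to the next, the follower's response loses a single item: the leader's new item if the response contains it, and its last item otherwise. After sorting both item sets, a doubly linked list allows each response and its cost to be updated in constant time.
\end{proof}

\subsection{A Matching Lower Bound}

Let $(V,\T)$ be a hypergraph with nonempty edges and with nonnegative rational vertex weights $w$ such that $w(V) = 1$. Let $\tau$ be the least weight of a \emph{vertex cover}, that is, of a set meeting every edge. Dinur, Guruswami, Khot, and Regev~\cite{DGKR05} proved that, for every integer $r \ge 3$ and every sufficiently small $\delta > 0$, it is NP-hard to distinguish $\tau \le \frac{1}{r-1} + \delta$ from $\tau \ge 1 - \delta$ in $r$-uniform hypergraphs. We transfer this gap by a weighted version of the vertex cover reduction in \cite[Theorem~15]{Hen24}.

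\begin{theorem} \label{thm_lower}
  For every constant $\rho \in [1,2)$, it is NP-hard to approximate the \RBSP{} with discrete uncertainty and $c \ge 0$ within a factor of $\rho$.
\end{theorem}

\begin{proof}
  Let $m = |V|$, $b = m+1$, $\El = V$, and $\Ef = V \cup Z \cup \{g,h\}$, where $Z$ is a set of $m$ new items. Set $c = w$ on $V$, $c = 0$ on $Z$, $c(g) = 1$, and $c(h) = 3$. Every $X \subseteq V$ is feasible. We describe each scenario by the beginning of its greedy order. The order is completed arbitrarily, and the positions serve as follower's costs.

  One order begins with $g$, followed by $Z$. Here the leader pays $1 + w(X)$. For each $T \in \T$, another order begins with $V \setminus T$, followed by $|T|$ items of $Z$, followed by $h$. Here the follower needs $m + 1 - |X|$ items, and $m - |X \setminus T|$ available items precede $h$. If $X$ meets $T$, he stops before $h$, and the leader pays at most $w(V) = 1$. Otherwise he selects $h$, and she pays at least $3$.

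  So $f(X) = 1 + w(X) \le 2$ if $X$ is a vertex cover, and $f(X) \ge 3$ otherwise. This gives $\OPT = 1 + \tau$. It is therefore NP-hard to distinguish $\OPT \le 1 + \frac{1}{r-1} + \delta$ from $\OPT \ge 2 - \delta$. The ratio of these bounds exceeds $\rho$ when $r$ is large and $\delta$ is small.
\end{proof}

\section{Conclusion} \label{sec_conclusion}

Both the strong NP-hardness and the $2$-approximability of the \RBSP{} follow from counting the items that remain available in a prefix of the follower's order. The same count shows that the greedy algorithm is exact for a single scenario. Together with the known hardness of hypergraph vertex cover, it also shows that $2$ is the approximation threshold under discrete uncertainty.

Both of our reductions prescribe a separate order for each constraint, which an interval uncertainty set does not allow. They therefore do not decide Henke's conjecture that the problem is also NP-hard under interval uncertainty.

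\begin{thebibliography}{BFPRT73}

\bibitem[BFPRT73]{BFPRT73}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{Journal of Computer and System Sciences} 7 (1973), 448--461.

\bibitem[BH22]{BH22}
C.~Buchheim and D.~Henke.
The robust bilevel continuous knapsack problem with uncertain coefficients in the follower's objective.
\emph{Journal of Global Optimization} 83 (2022), 803--824.

\bibitem[BHH21]{BHH21}
C.~Buchheim, D.~Henke, and F.~Hommelsheim.
On the complexity of robust bilevel optimization with uncertain follower's objective.
\emph{Operations Research Letters} 49 (2021), 703--707.

\bibitem[BLS23]{BLS23}
Y.~Beck, I.~Ljubi\'c, and M.~Schmidt.
A survey on bilevel optimization under uncertainty.
\emph{European Journal of Operational Research} 311 (2023), 401--426.

\bibitem[DGKR05]{DGKR05}
I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev.
A new multilayered PCP and the hardness of hypergraph vertex cover.
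\emph{SIAM Journal on Computing} 34 (2005), 1129--1146.
For the gap version, see Sections~1 and~4 of arXiv:cs/0304026.

\bibitem[GJ79]{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem[Har21]{Har21}
K.~Hartmann.
Unpublished Master's thesis, 2021. Cited after~\cite{Hen24}.

\bibitem[Hen24]{Hen24}
D.~Henke.
The robust bilevel selection problem.
arXiv:2401.03951, 2024.
Journal version: \emph{Open Journal of Mathematical Optimization} 6 (2025), article no.~4.

\bibitem[Hen25]{Hen25}
D.~Henke.
\emph{Computational Complexity of Robust Bilevel Optimization Problems}.
Dissertation, Technische Universit\"at Dortmund, 2025.

\bibitem[Sch78]{Sch78}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proceedings of the 10th Annual ACM Symposium on Theory of Computing}, 1978, 216--226.

\end{thebibliography}

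\end{document}
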